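# Duality Theorems for Continuous Linear Programs with a Non-negative Fredholm Kernel

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theory of continuous linear programs begins with W. F. Tyndall [14] and N. Levinson [8]. A. Murakami and M. Yamasaki ([9], Theorem 5) proved, for bounded measurable data satisfying Levinson's conditions, that the two programs have bounded optimal solutions and equal values. R. C. Grinold [3], [4] replaced the sign conditions by algebraic and boundedness conditions; see also M. Schechter [11] and H.-C. Wu [15]. For certain programs with constant matrices, M. C. Pullan [10] and E. Shindin and G. Weiss [13] obtained duality by admitting measures as solutions. These theorems concern Volterra constraints, in which the integral extends over the past only. For general operators one has abstract criteria, such as the closedness of a cone [7] or the subdifferentiability of the value [12], which must be verified case by case.

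Here we add to the constraints a Fredholm term $\lambda\int_0^T L(t,s)w(s)\,ds$, where $\lambda>0$ and $L$ is any bounded non-negative kernel. Gronwall's lemma does not control this term, and duality can fail. We determine how often it fails. Under conditions (H. 1) and (H. 2) below, which are weaker than those of [9], there is a set $\Lambda$, independent of the objective of the maximization, such that
$$\sum_{\lambda\in\Lambda}1/\lambda<\infty ,$$
and for $\lambda\notin\Lambda$ the two values are equal and the minimum is attained when finite. The maximum is attained under the further conditions (H. 3) and (H. 4). Our bound for the sum is attained, and every set of positive numbers with a finite sum of reciprocals is the set of duality gaps of some program. Under Levinson's conditions we also prove a converse: each point of $\Lambda$ is a point of failure once a suitable positive upper bound is imposed on $w$. The theorem of [9] is contained in the case $L=0$.

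We fix the notation. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. Inequalities and positive parts are taken entrywise. For vector functions on $[0,T]$, $0<T<\infty$, we write $\|f\|_p$ for the $L^p$ norm of $|f(t)|$ and $\langle f,g\rangle=\int_0^T f(t)\cdot g(t)\,dt$. Let $P_n$ be the cone of bounded measurable non-negative $n$ vectors. An $n$ vector on $[0,T]$ is also regarded as a real function on
$$J=[0,T]\times\{1,\dots,n\},$$
which carries the product of Lebesgue measure and counting measure. For $E\subset J$ we denote the complement by $E^c$ and the indicator by $1_E$. Constraints, and relations between subsets of $J$, are understood up to null sets.

The data are $n\times m$ matrices $B(t)=(b_{ij}(t))$, $K(t,s)$ and $L(t,s)=(l_{ij}(t,s))$, an $n$ vector $c(t)$ and an $m$ vector $a(t)$, all bounded and measurable. Put
$$Aw(t)=B(t)w(t)-\int_0^tK(t,s)w(s)\,ds,\qquad Lw(t)=\int_0^TL(t,s)w(s)\,ds,$$
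$$A^*x(t)=x(t)B(t)-\int_t^Tx(s)K(s,t)\,ds,\qquad L^*x(t)=\int_0^Tx(s)L(s,t)\,ds.$$
For $\lambda>0$ the *primal program* has the feasible set and the value
$$S(\lambda)=\{x\in P_n;\ A^*x\ge a+\lambda L^*x\},\qquad N(\lambda)=\inf\{\langle x,c\rangle;\ x\in S(\lambda)\},$$
where $\inf\emptyset=\infty$. Those of the *dual program* are
$$S'(\lambda)=\{w\in P_m;\ Aw\le c+\lambda Lw\},\qquad N'(\lambda)=\sup\{\langle a,w\rangle;\ w\in S'(\lambda)\}.$$
Fubini's theorem gives $N'(\lambda)\le N(\lambda)$.

Let $\mathcal C(t)$ be the set of $d\in R^n$ such that $B(t)z\le d$ for some $z\ge0$. It is a closed convex cone containing the non-negative orthant. The following two conditions are in force throughout, except in Example 3.

(H. 1) *$L(t,s)\ge0$, and $c(t)$ and the columns of $K(t,s)$, $s\le t$, belong to $\mathcal C(t)$.*

(H. 2) *There is $\rho>0$ such that for all $t$, $d\in\mathcal C(t)$ and $z\ge0$ one can find $z'\ge0$ with*
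$$B(t)z'\le d,\qquad |z'-z|\le\rho\,|(B(t)z-d)^+|.$$

Two more conditions serve only for the existence of a dual optimal solution, and are assumed only where stated. The second depends on $\lambda$ and is vacuous when $L=0$.

(H. 3) *If $z\ge0$ and $B(t)z\le0$, then $a(t)\cdot z\le0$, $K(s,t)z\le0$ for $s\ge t$, and $L(s,t)z=0$ for all $s$. There is $\sigma>0$ such that, for all $t$ and $d$, the extreme points of $\{z\ge0;\ B(t)z\le d\}$ satisfy $|z|\le\sigma|d|$.*

(H. 4) *If $\omega\in P_m$, $A\omega\le\lambda L\omega$ and $L\omega\ne0$, then $\langle a,\omega\rangle<0$.*

Conditions (H. 1)–(H. 3) are modelled on those of Grinold, and allow negative entries in $B$, $K$ and $c$. If $B$ takes finitely many values, then $\rho$ exists by Hoffman's theorem [5] and $\sigma$ exists by Cramer's rule. Levinson's conditions, extended to $L$, read as follows.

(N. 1) *$c\ge0$, $K\ge0$ and $L\ge0$.*

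(N. 2) *For some $\beta>0$, every non-zero entry of $B(t)$ is at least $\beta$, and no column of $B(t)$ vanishes.*

They imply (H. 1)–(H. 3) with $\rho=\sigma=1/\beta$. In fact $\mathcal C(t)$ is then the orthant, and $\beta|z|\le|d|$ whenever $z\ge0$ and $B(t)z\le d$. To obtain (H. 2), treat the rows in turn. If row $i$ is violated, lower the $z_j$ with $b_{ij}(t)>0$ until it holds with equality. This moves $z$ by at most $(B(t)z-d)_i^+/\beta$ and increases no other row.

Finally we put $\mu=\sup|K(t,s)|$ and $\gamma=\rho\exp[\rho\mu T]$, and we fix $\ell\in P_n$ with $l_{ij}(t,s)\le\ell_i(t)$. For every bounded $m$ vector $w$, of any sign,
$$Lw\le\|w\|_1\,\ell\quad\text{on }J. \tag{1}$$
We use the finite measure $\nu(E)=\int_E\ell$ on $J$, whose total mass is $\|\ell\|_1$.

## § 2. Approximate feasibility and the exceptional set

We use the following case of the minimax theorem of K. Fan [2].

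THEOREM 1. *Let $X$ be a non-empty compact convex set in a Hausdorff topological vector space and $Y$ a non-empty convex set. If a real function $f(x,y)$ is affine in each variable and continuous in $x$, then $\min_x\sup_yf=\sup_y\min_xf$.*

We also use the measurable selection theorem ([1], Theorem III.22): a subset of $[0,T]\times R^m$ which belongs to the product of the Lebesgue and Borel $\sigma$-algebras, and whose $t$-sections are non-empty, contains the graph of a Lebesgue measurable function. Note further that the operator $Vf(t)=\int_0^tf(s)\,ds$ satisfies
$$\|V^kf\|_p\le \frac{T^k}{k!}\|f\|_p\qquad(p=1,\infty). \tag{2}$$

Our first lemma disposes of the Volterra part of the constraints by successive approximation.

LEMMA 1. *For $w\in P_m$ and $y\in P_n$ there is $w'\in P_m$ such that*
$$Aw'\le c+y,\qquad \|w'-w\|_1\le\gamma\,\|(Aw-c-y)^+\|_1.$$

PROOF. Let $w_0=w$. Given $w_k\in P_m$, put
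$$d_k(t)=c(t)+y(t)+\int_0^tK(t,s)w_k(s)\,ds.$$
By (H. 1) this vector lies in $\mathcal C(t)$. By (H. 2) and measurable selection there is $w_{k+1}\in P_m$ with
$$Bw_{k+1}\le d_k,\qquad |w_{k+1}-w_k|\le\rho\,|(Bw_k-d_k)^+|.$$
Write $z=(Aw-c-y)^+$. Then $|w_1-w_0|\le\rho|z|$. For $k\ge1$ we have $Bw_k\le d_{k-1}$, and so $|w_{k+1}-w_k|\le\rho\mu V|w_k-w_{k-1}|$. By (2),
$$\|w_{k+1}-w_k\|_p\le\rho\,\frac{(\rho\mu T)^k}{k!}\|z\|_p\qquad(p=1,\infty).$$
Thus $w_k$ converges in $L^\infty$, and its limit has the required properties. ∎

Taking $y=0$, we see that $S'(\lambda)$ is never empty. Since $L\ge0$, it increases with $\lambda$. We define the *defect* of $w\in P_m$ by
$$\Delta_\lambda(w)=\|(Aw-c-\lambda Lw)^+\|_1.$$
The next lemma is the usual passage from an exact penalty to a multiplier (cf. [12]).

LEMMA 2. *Let $r$ and $R\ge0$ be real numbers such that $\langle a,w\rangle\le r+R\Delta_\lambda(w)$ for all $w\in P_m$. Then there is $u\in S(\lambda)$ with $\langle u,c\rangle\le r$ and $u\le R$ on $J$.*

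PROOF. Apply Theorem 1 to the weak\* compact set $X=\{x\in P_n;\ x\le R\}$, to $Y=P_m$, and to
$$f(x,w)=\langle a,w\rangle-\langle x,Aw-c-\lambda Lw\rangle .$$
We have $\min_xf(x,w)=\langle a,w\rangle-R\Delta_\lambda(w)\le r$. Hence some $u\in X$ satisfies
$$\langle u,c\rangle+\langle a+\lambda L^*u-A^*u,\,w\rangle\le r\quad\text{for all }w\in P_m.$$
As $P_m$ is a cone, the assertion follows. ∎

The following estimate takes the place of Gronwall's lemma for the Fredholm term. It shows that a defect can always be removed, at a proportional cost, if the parameter is increased by a fixed amount, however small.

LEMMA 3. *Let $0<\lambda<\kappa$ and*
$$\Gamma(\lambda,\kappa)=2\gamma\exp\left[\frac{2\gamma\|\ell\|_1\lambda\kappa}{\kappa-\lambda}\right].$$
*For each $w\in P_m$ there is $w'\in S'(\kappa)$ with $\|w'-w\|_1\le\Gamma(\lambda,\kappa)\Delta_\lambda(w)$.*

PROOF. Write $\Delta=\Delta_\lambda(w)$. If $\Delta=0$ we take $w'=w$, and if $\ell=0$ we apply Lemma 1. Otherwise put
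$$\theta=1-\lambda/\kappa,\qquad M=2\gamma\lambda\|\ell\|_1/\theta,\qquad \delta_0=2\gamma\Delta/\theta .$$
Let $f=Lw/\ell$ where $\ell>0$ and $f=0$ elsewhere on $J$, and let
$$\varphi(\delta)=\int_{\{f\le\delta\}}Lw=\int_{\{f\le\delta\}}f\,d\nu .$$
By Fubini's theorem,
$$\int_0^\infty\varphi(\delta)\,\delta^{-2}\,d\delta=\nu(\{f>0\})\le\|\ell\|_1.$$
If $\gamma\lambda\varphi(\delta)>\theta\delta/2$ held throughout $[\delta_0,e^M\delta_0]$, we should obtain $\gamma\lambda\|\ell\|_1>\theta M/2$, which is false. So we can fix $\delta$ in this interval with $\gamma\lambda\varphi(\delta)\le\theta\delta/2$.

Apply Lemma 1 with $y=\lambda1_{\{f>\delta\}}Lw$. It yields $w'\in P_m$ with $Aw'\le c+y$ and
$$\|w'-w\|_1\le\gamma\Delta+\gamma\lambda\varphi(\delta)\le\theta\delta\le2\gamma e^M\Delta=\Gamma(\lambda,\kappa)\Delta .$$
On $\{f>\delta\}$ we have by (1)
$$Lw'\ge Lw-\theta\delta\ell\ge(1-\theta)Lw .$$
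Therefore $y\le\kappa Lw'$ on $J$, and $w'\in S'(\kappa)$. ∎

THEOREM 2. *If $0<\lambda<\kappa$, then $N'(\lambda)\le N(\lambda)\le N'(\kappa)$. If $N'(\kappa)$ is finite, there is $u\in S(\lambda)$ with $\langle u,c\rangle\le N'(\kappa)$ and $u\le\Gamma(\lambda,\kappa)\|a\|_\infty$.*

PROOF. We may assume that $N'(\kappa)$ is finite. Lemma 3 gives
$$\langle a,w\rangle\le N'(\kappa)+\Gamma(\lambda,\kappa)\|a\|_\infty\Delta_\lambda(w)$$
for all $w\in P_m$, and Lemma 2 applies. ∎

To pass from $\kappa$ to $\lambda$ itself, we study where $Lw$ can be positive. Recall that the *essential union* of a family of measurable sets is the smallest measurable set containing each of them up to a null set. It is the union of a countable subfamily. For $\lambda>0$ let $G_\lambda\subset J$ be the essential union of the sets
$$\{Lw>0\},\qquad w\in S'(\kappa),\quad 0<\kappa<\lambda .$$
Then $G_\lambda$ increases with $\lambda$ and is the essential union of the $G_\kappa$ with $\kappa<\lambda$. The *exceptional set* is
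$$\Lambda=\{\lambda>0;\ G_\kappa\ne G_\lambda\text{ for all }\kappa>\lambda\}.$$
It depends on $B$, $K$, $L$ and $c$, but not on $a$.

LEMMA 4. *Let $\lambda>0$, $w\in P_m$, $y\in P_n$ and $Aw\le c+y$. If $0<\kappa<\lambda$, $v\in S'(\kappa)$ and $h=c+\kappa Lv-Av$, then*
$$Lw\le\gamma\Big(\int_{\{h=0\}}y\Big)\ell\quad\text{on }G_\lambda^c. \tag{3}$$
*Consequently*
$$Lw\le\gamma\Big(\int_{G_\lambda^c}y\Big)\ell\quad\text{on }G_\lambda^c. \tag{4}$$

PROOF. For $k=1,2,\dots$, Lemma 1 gives $w_k\in P_m$ with
$$Aw_k\le c+kh,\qquad\|w_k-w\|_1\le\gamma\|(y-kh)^+\|_1.$$
Since $A(w_k+kv)\le(k+1)c+k\kappa Lv$, the vector $(w_k+kv)/(k+1)$ belongs to $S'(\kappa)$. Hence $Lw_k=0$ on $G_\lambda^c$, and there $Lw\le\gamma\|(y-kh)^+\|_1\ell$ by (1). Letting $k\to\infty$ we obtain (3).

Next write $G_\lambda=\bigcup_k\{Lv_k>0\}$ with $v_k\in S'(\kappa_k)$ and $\kappa_k<\lambda$. Take for $v$ the mean of $v_1,\dots,v_p$, and take $\kappa$ strictly between $\max(\kappa_1,\dots,\kappa_p)$ and $\lambda$. Then $h>0$ on $\bigcup_{k\le p}\{Lv_k>0\}$. Letting $p\to\infty$ in (3) we obtain (4). ∎

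THEOREM 3. *The exceptional set satisfies*
$$\sum_{\lambda\in\Lambda}\frac1\lambda\le\gamma\|\ell\|_1. \tag{5}$$
*If $\lambda>0$ is not in $\Lambda$, then $G_\kappa=G_\lambda$ for all $\kappa$ near $\lambda$. If some $v\in P_m$ satisfies $Av<c$ almost everywhere on $J$, then $\Lambda$ is empty.*

PROOF. Suppose that $\lambda<\lambda'$ and $G_\lambda\ne G_{\lambda'}$. There are $\kappa<\lambda'$ and $w\in S'(\kappa)$ such that $I=\int_{G_\lambda^c}Lw$ is positive, and $Lw$ vanishes outside $G_{\lambda'}$. Use (4) with $y=\kappa Lw$ and integrate over $G_{\lambda'}\setminus G_\lambda$. This gives $I\le\gamma\kappa I\,\nu(G_{\lambda'}\setminus G_\lambda)$, whence
$$\nu(G_{\lambda'}\setminus G_\lambda)\ge\frac1{\gamma\lambda'} . \tag{6}$$

Let $\lambda_1,\dots,\lambda_p$ be distinct points of $\Lambda$. For small $\varepsilon>0$ the sets $G_{\lambda_k+\varepsilon}\setminus G_{\lambda_k}$ are disjoint, so (6) gives $\sum_k(\lambda_k+\varepsilon)^{-1}\le\gamma\|\ell\|_1$. This proves (5).

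By (6), $G_\kappa$ takes only finitely many values on a bounded interval. Since $G_\lambda$ is the essential union of the preceding sets, it equals $G_\kappa$ for all $\kappa<\lambda$ close to $\lambda$. If $\lambda\notin\Lambda$, the same holds to the right of $\lambda$ by definition.

Finally let $Av<c$ almost everywhere. Then $v\in S'(\kappa)$ for every $\kappa$, and the set $\{h=0\}$ in (3) is null. For any $\lambda,\kappa'>0$ and $w\in S'(\kappa')$, inequality (3) with $y=\kappa'Lw$ shows that $Lw=0$ on $G_\lambda^c$. Thus $G_\lambda$ does not depend on $\lambda$. ∎

## § 3. Duality theorems for the programs with a Fredholm kernel

We treat the two programs separately, beginning with the primal.

THEOREM 4. *If $\lambda>0$ is not in $\Lambda$, then $N(\lambda)=N'(\lambda)$. When this value is finite, there is $u\in S(\lambda)$ with $\langle u,c\rangle=N(\lambda)$.*

PROOF. We may assume that $N'(\lambda)$ is finite. By Theorem 3 there are $0<\lambda_1<\lambda<\kappa<\lambda_2$ with $G_{\lambda_1}=G_{\lambda_2}$. Call this set $G$. Every $w'\in S'(\kappa)$ has $Lw'=0$ on $G^c$. Hence Lemma 3 and (1) give, with $C_1=\Gamma(\lambda,\kappa)\|\ell\|_1$,
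$$\int_{G^c}Lw\le C_1\Delta_\lambda(w)\quad\text{for all }w\in P_m. \tag{7}$$

Write $G=\bigcup_k\{Lv_k>0\}$ with $v_k\in S'(\lambda_1)$. Let $v$ be a convex combination of all the $v_k$, with positive weights decreasing so fast that the series converges in $L^\infty$. Then $v\in S'(\lambda_1)$ and $\{Lv>0\}=G$. The function $h=(\lambda-\lambda_1)Lv$ is positive on $G$, and
$$Av\le c+\lambda Lv-h .$$
Choose $\eta>0$ so small that $F=G\cap\{h<\eta\ell\}$ satisfies $\gamma\lambda\nu(F)\le1/2$.

Now let $w\in P_m$ be arbitrary and let $z=(Aw-c-\lambda Lw)^+$. Put
$$\varepsilon=2\gamma(1+\lambda C_1)\Delta_\lambda(w),\qquad\tau=\lambda\varepsilon/\eta,\qquad\bar w=w+\tau v,\qquad y=\lambda(L\bar w-\varepsilon\ell)^+ .$$
We have $\tau h\ge\lambda\varepsilon\ell$ on $G\setminus F$ and $L\bar w=Lw$ on $G^c$. Therefore
$$A\bar w-(1+\tau)c-y\le z-\tau h+\lambda\min(L\bar w,\varepsilon\ell)\le z+\lambda\varepsilon1_F\ell+\lambda1_{G^c}Lw .$$
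The last member is non-negative, and by (7) its integral over $J$ is at most
$$(1+\lambda C_1)\Delta_\lambda(w)+\frac{\varepsilon}{2\gamma}=\frac\varepsilon\gamma .$$
Lemma 1, applied to $\bar w/(1+\tau)$ and $y/(1+\tau)$, gives $w'\in P_m$ with
$$Aw'\le c+\frac y{1+\tau},\qquad\|(1+\tau)w'-\bar w\|_1\le\varepsilon .$$
By (1) and $Lw'\ge0$ we have $(1+\tau)Lw'\ge(L\bar w-\varepsilon\ell)^+$. Hence $w'\in S'(\lambda)$, and
$$\langle a,w\rangle\le N'(\lambda)+\tau\big(N'(\lambda)-\langle a,v\rangle\big)+\varepsilon\|a\|_\infty .$$
Both $\tau$ and $\varepsilon$ are fixed multiples of $\Delta_\lambda(w)$. By Lemma 2 there is $u\in S(\lambda)$ with $\langle u,c\rangle\le N'(\lambda)$. Since $N'(\lambda)\le N(\lambda)$, the theorem follows. ∎

THEOREM 5. *Let $\lambda>0$ and assume* (H. 3) *and* (H. 4). *Then $N'(\lambda)$ is finite and there is $v\in S'(\lambda)$ with $\langle a,v\rangle=N'(\lambda)$.*

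PROOF. For $w\in S'(\lambda)$ write
$$d_w(t)=c(t)+\int_0^tK(t,s)w(s)\,ds+\lambda Lw(t).$$
The polyhedron $\{z\ge0;\ B(t)z\le d_w(t)\}$ is the sum of the convex hull of its extreme points and the cone $\{z\ge0;\ B(t)z\le0\}$. By measurable selection we can write $w=w_1+z$ with $w_1,z\in P_m$ and
$$Bw_1\le d_w,\qquad|w_1|\le\sigma|d_w|,\qquad Bz\le0 .$$
Condition (H. 3) gives $d_{w_1}\ge d_w$ and $\langle a,w_1\rangle\ge\langle a,w\rangle$. In particular $w_1\in S'(\lambda)$.

Repeating this step, we get a decreasing sequence in $S'(\lambda)$. Its limit $\tilde w$ belongs to $S'(\lambda)$ and satisfies $\langle a,\tilde w\rangle\ge\langle a,w\rangle$ and
$$|\tilde w|\le\sigma|d_{\tilde w}|\le\sigma(|c|+\lambda|L\tilde w|)+\sigma\mu V|\tilde w| .$$
Iterating the last inequality and using (2), we find
$$\|\tilde w\|_p\le\sigma\exp[\sigma\mu T]\,(\|c\|_p+\lambda\|L\tilde w\|_p)\qquad(p=1,\infty).$$
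Since $\|L\tilde w\|_\infty\le\|\ell\|_\infty\|\tilde w\|_1$, there is a constant $C_2$, independent of $w$, with
$$\|\tilde w\|_\infty\le C_2(1+\|L\tilde w\|_1). \tag{8}$$

We can thus choose $v_k\in S'(\lambda)$ satisfying (8) with $\langle a,v_k\rangle\to N'(\lambda)$. Suppose that $\|Lv_k\|_1\to\infty$ along a subsequence. A further subsequence of $v_k/\|Lv_k\|_1$ converges weak\* to some $\omega\in P_m$. Then $A\omega\le\lambda L\omega$ and $\langle a,\omega\rangle\ge0$. Moreover $\|L\omega\|_1=1$, because $\|Lw\|_1=\int_JLw$ is weak\* continuous on $P_m$. This contradicts (H. 4).

Hence $\{v_k\}$ is bounded in $L^\infty$. Since $S'(\lambda)$ is weak\* closed, any weak\* cluster point $v$ has the required properties. ∎

Theorems 3, 4 and 5 together give our main result.

THEOREM 6. *Assume* (H. 1) *and* (H. 2). *The set $\Lambda$, which does not depend on $a$, satisfies*
$$\sum_{\lambda\in\Lambda}\frac1\lambda\le\rho\exp[\rho\mu T]\,\|\ell\|_1 .$$
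*For every $\lambda>0$ outside $\Lambda$ we have $N(\lambda)=N'(\lambda)$, and the primal program has an optimal solution if it is feasible. If moreover* (H. 3) *and* (H. 4) *hold, there are $u\in S(\lambda)$ and $v\in S'(\lambda)$ with*
$$\int_0^Tu(t)\cdot c(t)\,dt=\int_0^Tv(t)\cdot a(t)\,dt .$$

If the Volterra integral in [9] is simply replaced by a Fredholm integral, and no entry of $a$ vanishes, then (H. 4) can be dispensed with at the cost of one more value of $\lambda$.

COROLLARY. *Assume* (N. 1), (N. 2), *$K=0$ and $a_j(t)\ne0$ almost everywhere for each $j$. Let $\lambda^*\in[0,\infty]$ be the supremum of the $\lambda$ with $N'(\lambda)<\infty$. If $0<\lambda<\lambda^*$ and $\lambda\notin\Lambda$, both programs have optimal solutions and their values are equal. If $\lambda>\lambda^*$, both values are $\infty$.*

PROOF. It suffices to verify (H. 4) for $\lambda<\lambda^*$. Choose $\kappa>\lambda$ with $N'(\kappa)<\infty$, and suppose that $\omega$ violates (H. 4). Put $\varepsilon=(\kappa-\lambda)/(\kappa+\lambda)$ and $\omega'_j=(1+\varepsilon\operatorname{sgn}a_j)\,\omega_j$. Then $\langle a,\omega'\rangle>0$ and
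$$B\omega'\le(1+\varepsilon)\lambda L\omega=(1-\varepsilon)\kappa L\omega\le\kappa L\omega' .$$
All positive multiples of $\omega'$ thus lie in $S'(\kappa)$, contrary to $N'(\kappa)<\infty$. ∎

Under (N. 1) and (N. 2) the constraints can be made to hold for every $t$, as in [9]. On the null sets where they fail, replace $v$ by $0$ and $u$ by a large constant vector. For $L=0$ the set $\Lambda$ is empty and (H. 4) is vacuous, so Theorem 6 contains Theorem 5 of [9].

With $L=0$ and (H. 1)–(H. 3) we recover a theorem of Grinold's type [3], [4], for which no novelty is claimed. The new content is the case $L\ne0$. For example, if $c_i(t)>0$ almost everywhere for each $i$, with no positive lower bound, then $\Lambda$ is empty for every bounded $L\ge0$; take $v=0$ in Theorem 3.

The finite-dimensional antecedent of Theorem 3 is the theorem of Kemeny, Morgenstern and Thompson [6] that a von Neumann model has finitely many economically meaningful expansion factors. In finite linear programming duality holds at such values as well. We show next that this is not so here.

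## § 4. Failure of duality on the exceptional set

By a *capacity* we mean a bounded measurable scalar function $q\ge0$ on $[0,T]$ which is positive almost everywhere. The *programs with capacity $q$* are obtained by adding the dual constraint $|w(t)|\le q(t)$. That is, we append a row of ones to $B$, a zero row to $K$ and to $L$, and the entry $q$ to $c$. Conditions (N. 1) and (N. 2) are preserved, with $\min(\beta,1)$ in place of $\beta$. We denote the new dual feasible set by $S'_q(\lambda)$.

LEMMA 5. *Let $w\in S'(\lambda)$, and suppose that its slack $h=c+\lambda Lw-Aw$ is positive on $E=\{Lw>0\}$. Then $E\subset G_\lambda$.*

PROOF. Given $\varepsilon>0$, choose $0<\kappa<\lambda$ with $(\lambda-\kappa)\|w\|_1\le\lambda\varepsilon$, and put $y=\kappa(Lw-\varepsilon\ell)^+$. Then
$$Aw-c-y=(\lambda-\kappa)Lw+\kappa\min(Lw,\varepsilon\ell)-h\le2\lambda\varepsilon1_E\ell-h .$$
The integral of the positive part is at most $2\lambda\varepsilon\,\nu(E\cap\{h<2\lambda\varepsilon\ell\})$, which is at most $\varepsilon/\gamma$ for small $\varepsilon$. Lemma 1 then gives $w'\in P_m$ with $Aw'\le c+y$ and $\|w'-w\|_1\le\varepsilon$. By (1) we have $y\le\kappa Lw'$, so $w'\in S'(\kappa)$. On $G_\lambda^c$ it follows that $Lw'=0$ and $Lw\le\varepsilon\ell$. Now let $\varepsilon\to0$. ∎

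LEMMA 6. *Assume* (N. 1) *and* (N. 2). *For each $\lambda>0$ there is a capacity $q$ such that $Lw=0$ on $G_\lambda^c$ for all $w\in S'_q(\lambda)$.*

PROOF. For a capacity $q$, let $U_q\subset J$ be the essential union of the sets $\{c+\lambda Lw-Aw>0\}$ with $w\in S'_q(\lambda)$. If $q\le\alpha q'$ for a constant $\alpha\ge1$, then $U_q\subset U_{q'}$. This is seen by replacing $w$ by $w/\alpha$ and using $c\ge0$.

Choose capacities $q_k$, $k\geq1$, for which the measure of $U_{q_k}$ tends to its infimum over all capacities. Choose $\alpha_k\ge1$ such that $\{\alpha_kq_k<1\}$ has measure at most $2^{-k}$. By the Borel–Cantelli lemma, $q_0=\min(1,\inf_k\alpha_kq_k)$ is a capacity. The set $U=U_{q_0}$ has the least possible measure, and hence $U_q=U$ for all capacities $q\le q_0$.

For $w\in S'_{q_0}(\lambda)$ define a scalar function on $[0,T]$ by
$$f_w(t)=\sum_{i:\,(t,i)\notin U}(Lw)_i(t).$$
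On $U^c$ we have $\lambda Lw=Aw-c\le Bw$. Thus $f_w\le C_3|w|$, where $C_3=\sup|B|/\lambda$. The functions $f_w$ form a relatively compact subset of $L^1[0,T]$, since $|w|\le1$ and $L$ is a Hilbert–Schmidt operator.

Fix $k$, divide $[0,T]$ into $p$ equal intervals, and let $D_k$ consist of the initial fraction $2^{-k}$ of each. As $p\to\infty$, the function $2^k1_{D_k}$ tends weak\* to $1$, and so uniformly on compact subsets of $L^1$. We can therefore choose $p$ such that
$$\int_0^Tf_w\,dt\le\frac1k+2^k\int_{D_k}f_w\,dt\quad\text{for all }w\in S'_{q_0}(\lambda).$$
Since $D_k$ has measure $2^{-k}T$, almost every $t$ lies in only finitely many $D_k$. Hence there is a capacity $q\le q_0$ with $q\le1/k$ on $D_k$ for every $k$. For $w\in S'_q(\lambda)$ we get $\int_0^Tf_w\,dt\le(1+C_3T)/k$ for all $k$, that is, $\{Lw>0\}\subset U$.

As $U_q=U$, a countable convex combination gives $v\in S'_q(\lambda)$ whose slack is positive on $U$. For any $w\in S'_q(\lambda)$, Lemma 5 applies to $(w+v)/2$ and shows that $\{Lw>0\}\subset G_\lambda$. ∎

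THEOREM 7. *Assume* (N. 1) *and* (N. 2), *and let $\lambda>0$. The following are equivalent.*

(i) *$\lambda\notin\Lambda$.*

(ii) *For every capacity $q$ and every bounded measurable $a$, both programs with capacity $q$ have optimal solutions at $\lambda$, and their values are equal.*

PROOF. We first show that the sets $G^q_\lambda$ of the programs with capacity $q$ coincide with $G_\lambda$ for every $\lambda$. Clearly $G^q_\lambda\subset G_\lambda$. Let $\kappa<\kappa'<\lambda$ and $w\in S'(\kappa)$. For $0<\varepsilon\le1$ we have $\varepsilon w\in S'(\kappa)$, and its defect at $\kappa$ in the enlarged program is
$$\|(\varepsilon|w|-q)^+\|_1=o(\varepsilon)\qquad(\varepsilon\to0).$$
By Lemma 3 there are $w_\varepsilon\in S'_q(\kappa')$ with $\|w_\varepsilon/\varepsilon-w\|_1\to0$. Hence $Lw$ vanishes outside $G^q_\lambda$, as required.

The exceptional set is therefore unchanged by a capacity. Condition (H. 4) holds for the enlarged programs, because the new row forces $\omega=0$. So (i) implies (ii) by Theorem 6.

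Conversely, assume (ii). Put $G=G_\lambda$, take $q$ from Lemma 6, and let $a=L^*1_{G^c}$. The dual value with capacity $q$ is $0$. Let $(u,u_0)$ be a primal optimal solution, where $u_0$ corresponds to the new row. From $\langle u,c\rangle+\int_0^Tu_0q\,dt=0$ we get $u_0=0$ and $\langle u,c\rangle=0$. Thus $A^*u\ge a+\lambda L^*u$. Pairing this with any $w\in S'(\kappa)$, $\kappa>0$, we obtain
$$\int_{G^c}Lw\le(\kappa-\lambda)\langle u,Lw\rangle .$$
The case $\kappa<\lambda$ shows that $u=0$ on $G$. If now $\kappa>\lambda$ and $(\kappa-\lambda)\|u\|_\infty<1$, the same inequality forces $Lw=0$ on $G^c$. Hence $G_\kappa=G$ and $\lambda\notin\Lambda$. ∎

We close with three examples. For the first two, let $\{\lambda_k\}$ be any non-empty set of distinct positive numbers with $T=\sum_k1/\lambda_k<\infty$. Divide $[0,T]$, up to a null set, into intervals $I_k$ of length $1/\lambda_k$. For $t\in I_k$ let $r(t)$ be the distance from $t$ to the left end of $I_k$, and let $Qf(t)=\int_{I_k}f\,ds$. If $f\le\lambda_kQf$ on $I_k$, then $f$ does not exceed its mean there, and so is constant on $I_k$. Both examples satisfy (N. 1) and (N. 2) with $K=0$ and $\beta=\gamma=1$.

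EXAMPLE 1. *Equality in* (5). Maximize $\int_0^Tw\,dt$ subject to $w\ge0$ and
$$w\le\lambda Qw,\qquad w\le r .$$
The primal program minimizes $\int_0^Trx_2\,dt$ subject to $x\ge0$ and $x_1+x_2\ge1+\lambda Qx_1$. It is feasible, and it splits over the intervals $I_k$.

Let $\lambda=\lambda_k$. Integration over $I_k$ gives $\int_{I_k}x_2\,dt\ge1/\lambda_k$, so the cost on $I_k$ is positive. This cost can be made arbitrarily small: take $x_2$ of mean $1$ on $I_k$, concentrated near the left end, and $x_1=\sup_{I_k}x_2-x_2$. Hence the primal program has no optimal solution, and $\lambda_k\in\Lambda$ by Theorem 4. With $\ell=(1,0)$ the right side of (5) is $T$. Thus $\Lambda=\{\lambda_k\}$ and (5) is an equality.

EXAMPLE 2. *Prescribed duality gaps.* Maximize $\int_0^Tw_2\,dt$ subject to $w\ge0$ and
$$w_1\le\lambda Qw_1,\qquad w_2\le\lambda Qw_2,\qquad w_2\le\lambda rQw_1,\qquad w_2\le1 .$$
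If $\lambda<\lambda_k$, the second constraint gives $w_2=0$ on $I_k$. If $\lambda=\lambda_k$, then $w_2$ is constant on $I_k$ and bounded by a multiple of $r$, so it again vanishes there. If $\lambda>\lambda_k$, we may take on $I_k$ the function $w_2=1_{\{r>\varepsilon\}}$ with $\varepsilon$ small, and for $w_1$ a large constant; but $w_2=1$ on $I_k$ is impossible. Therefore
$$N'(\lambda)=\sum_{\lambda_k<\lambda}1/\lambda_k .$$

The primal program minimizes $\int_0^Tx_4\,dt$ subject to $x\ge0$ and
$$x_1\ge\lambda Q(x_1+rx_3),\qquad x_2+x_3+x_4\ge1+\lambda Qx_2 .$$
For $\lambda\ge\lambda_k$, integration over $I_k$ gives first $x_3=0$ on $I_k$ and then $\int_{I_k}x_4\,dt\ge1/\lambda_k$. Together with Theorem 2 this yields
$$N(\lambda)=\sum_{\lambda_k\le\lambda}1/\lambda_k .$$
So there is a duality gap exactly at the points $\lambda_k$. Moreover the dual program has no optimal solution for any $\lambda>\min_k\lambda_k$, which shows that (H. 4) cannot be omitted from the last assertion of Theorem 6.

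EXAMPLE 3. *The role of* (H. 1). Let $T=1$, $K=0$, $Qf=\int_0^1f\,ds$ and $\lambda\ge1$. First maximize $Qw_3$ subject to $w\ge0$ and
$$-w_1\le-\lambda Q(w_1+w_2),\qquad-w_2\le t-\lambda Qw_3,\qquad w_3\le1 .$$
Here $B$ is constant, and $c(t)$ and the columns of $L$ lie in $\mathcal C(t)$, but $L$ has negative entries. The constraints force $w_2=0$ and then $w_3=0$, so $N'(\lambda)=0$. Every primal feasible $x$ satisfies $x_3\ge1-\lambda Qx_2$, so its cost $\int_0^1(tx_2+x_3)\,dt$ is positive.

Next maximize $-Qw_2$ subject to $w\ge0$ and
$$w_1\le\lambda Qw_1,\qquad w_2\le1,\qquad0\le-1+\lambda tQw_1+\lambda Qw_2 .$$
Here (N. 2) holds and $L\ge0$, but $c(t)\notin\mathcal C(t)$. Letting $t\to0$ in the third constraint, we find $N'(\lambda)=-1/\lambda$. The primal constraint $x_1\ge\lambda Q(x_1+tx_3)$ forces $x_3=0$, and $x=0$ is feasible, so $N(\lambda)=0$.

In both cases the conclusion of Theorem 4 fails for every $\lambda\ge1$. Thus $L\ge0$ cannot be weakened to the cone condition imposed on $K$, and the condition on $c$ cannot be dropped.
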